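\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\medskip\par\noindent{\bf Proof:}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Age of Information in Long Tandems of G/G/1/1 Systems with Correlated Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a line of $n$ bufferless servers in which the service times of an update at different servers are correlated, as they are when the update keeps its size. Given a mark carried by the update, its service times are i.i.d. with mean $Z$ and fourth moment at most a constant times $Z^4$. Interarrival times are i.i.d. with finite variance and unbounded support. We determine how the average age grows with $n$ under two disciplines. With dropping and $E[Z^2]<\infty$, the age per hop tends to the largest possible value of $Z$, which may be infinite. We find the exact asymptotic age if $Z$ is bounded or has a rapidly varying tail and, for multiplicative service times, if it has a power tail of index above two. With preemption in service, the age per hop tends to the smallest possible value of $Z$. We find the exact asymptotic age for every distribution of $Z$, and show that no discipline does asymptotically better with the same service times. For exponential $Z$, the age is of order $n\ln n$ with dropping and $\sqrt n$ with preemption, whereas independent service times give order $n$ for both.
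\end{abstract}

\section{Introduction}
A status update usually crosses several links before it reaches a monitor, and it grows older on each of them. It is natural to expect that every link adds about one mean service time to the age of information (AoI). However, an update that is long on one link is still long on the next. In this paper, we show that this changes the growth rate of the age, in a direction that depends on the service discipline.

Early work on AoI relied on exponential interarrival or service times \cite{KYG,CCE}. Soysal and Ulukus \cite{SU} obtained the average age of a G/G/1/1 system, both when an arrival at a busy server is dropped and when it preempts the service. They observed that dropping can be the better discipline for shifted exponential service times, although preemption is better in the M/M/1/1 case. Age distributions for these systems are derived in \cite{CAG,KKZ}, and optimal preemption on one link is studied in \cite{LIU}.

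One motivation of \cite{SU} was multihop networks such as those in \cite{BSU}, where later hops do not see Poisson arrivals. For a line of preemptive exponential servers, the age is the sum of the mean interarrival time and the mean service times \cite{Yates}. An additive formula also holds for lines of caches with renewal updates \cite{KU}. For bufferless tandems, peak age is computed in \cite{Sinha} for exponential servers, and throughput is studied in \cite{MS}. In \cite{BSS}, preemption is shown to be optimal for exponential links, and a non-preemptive policy is shown to be near-optimal on trees of new-better-than-used links. All of these works take the links to be independent. This is Kleinrock's independence assumption \cite{Kleinrock}, under which a packet receives a new length at every hop.

Our goal is to find the age of a long line of G/G/1/1 systems without this assumption. We let each update have its own mean service time $Z$, which we call its size. The model includes independent service times, identical service times, and the product of a packet length and a random channel delay. Lossless tandems with identical service times are classical \cite{Boxma,Kelly}, but we know of no age analysis for long lossy lines of this kind. The closest mechanism is the clustering of cars with fixed random speeds on a one-lane road \cite{BKR}, which is governed by the extremes of the speed distribution. Our setting is harder in two ways: an update occupies a server for a positive time, and its speed fluctuates from hop to hop. Hence either update can be the faster one in a collision, and the effects of many collisions could accumulate. Lemmas~\ref{le:drop} and \ref{le:pre} show that they do not.

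We study the two disciplines of \cite{SU}, under the moment and support conditions of Section~\ref{se:model}. The first is {\em dropping}. A long line of dropping servers selects the largest updates, and the age per hop tends to the upper end of the support of $Z$. The age is therefore superlinear in $n$ whenever $Z$ is unbounded. Theorem~\ref{th:drop} gives the exact asymptotics for bounded sizes, for rapidly varying tails and, in the multiplicative model, for power tails of index above two.

The second is {\em preemption in service}. Here the line selects the smallest updates, and the age is sublinear in $n$ whenever $Z$ can be arbitrarily small. Theorem~\ref{th:pre} gives one asymptotically exact expression for all size distributions. It also shows that buffers, extra servers and knowledge of the future cannot improve on this expression, as long as service times are not redrawn. It follows that, in our model, any positive correlation between hops makes preemption better than dropping on all sufficiently long lines.

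\section{System Model}
\label{se:model}
Updates $j\in\mathbb Z$ are generated at times $a_j$ and pass through servers $1,\dots,n$, none of which has a waiting room. The interarrival times $Y_j=a_j-a_{j-1}$ are i.i.d. and positive, with $E[Y^2]<\infty$ and unbounded support. We write $\lambda=1/E[Y]$. A departure is processed before an arrival at the same instant.

Update $j$ has a mark $\theta_j$ and service times $S_{j,1},S_{j,2},\dots$. These data are i.i.d. over $j$ and independent of the arrivals. Given $\theta_j$, the $S_{j,k}$ are i.i.d. and positive with mean $Z_j\in(0,\infty)$, and
\begin{align}
E[S_{j,k}^4\,|\,\theta_j]\le BZ_j^4 \label{eq:four}
\end{align}
for a constant $B$. By de Finetti's theorem, this covers every infinite exchangeable sequence of service times, subject to (\ref{eq:four}). Note that $\text{Cov}(S_{j,1},S_{j,2})=\text{Var}(Z)$ when $E[Z^2]<\infty$. The model is {\em multiplicative} if $S_{j,k}=Z_j\xi_{j,k}$, where the $\xi_{j,k}$ are i.i.d. and independent of the sizes. We denote the essential infimum and supremum of $Z$ by $z_{\min}$ and $z_{\max}$.

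Let $X_{j,k}=\sum_{i\le k}S_{j,i}$. Unless it is discarded, update $j$ leaves server $k$ at time $x_{j,k}=a_j+X_{j,k}$. Updates never overtake each other. Since a server does not affect earlier servers, we may extend the line to infinity, and we let $\kappa_j\le\infty$ be the server at which $j$ is discarded.

Each update has a {\em representative}, which is initially the update itself. Whenever the representative is discarded, the update that it collided with takes over. We let $L_k(j)$ be the time at which the representative of $j$ leaves server $k$, with $L_k(j)=\infty$ if this never happens.

In steady state, let $T_n$ be the first time that an update generated after time $0$ leaves server $n$. The age at time $t$ is at least $u$ exactly when no update generated after $t-u$ has been delivered by $t$. Thus the age is distributed as $T_n$, and the average age is
\begin{align}
\Delta_n=E[T_n]. \label{eq:age}
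\end{align}
Similar passage time representations are used in \cite{TM,MM}.

We collect some standard facts. Below, $C$ is a constant that depends only on the distributions in the model and may change from line to line.

First, a renewal process with interarrival time $Y$ has on average at most $C(1+t)$ points in any interval of length $t$. When it starts with a point at the origin, its mean overshoot over any level is at most $E[Y^2]/E[Y]$ \cite{Lorden}.

Second, we say that the system is {\em seen from update $0$} when $a_0=0$ and all $Y_j$ are i.i.d. In steady state, the mean number of updates in an interval of length $t$ that have a given property is $\lambda t$ times the probability that update $0$ has it.

Third, (\ref{eq:four}) gives
\begin{align}
E\big[|X_{j,k}-kZ_j|^p\,\big|\,\theta_j\big]\le Ck^{p/2}Z_j^p,\quad p=2,4. \label{eq:mom}
\end{align}
Let $N_j$ be the smallest positive integer such that
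\begin{align}
|X_{j,k}-kZ_j|\le k^{7/8}Z_j\quad\text{for all }k\ge N_j. \label{eq:reg}
\end{align}
Doob's maximal inequality with $p=4$, applied on the blocks $[2^ik,2^{i+1}k]$, gives $\Pr(N_j>k\,|\,\theta_j)\le Ck^{-3/2}$. Hence $E[N_j\,|\,\theta_j]\le C$.

\subsection{Dropping}
In this model, an update that finds a server busy is discarded. We assume $E[Z^2]<\infty$, since otherwise the average age is infinite already at one hop. The representative of $j$ is never newer than $j$.

For each $k$, the variable
\begin{align}
D_k=\sup_{l<0}\,(x_{l,k}-a_{-1}) \label{eq:D}
\end{align}
is almost surely finite, because $E[X_{l,k}]<\infty$. It is independent of $Y_0$ and of the data of update $0$. If $Y_0\ge D_k$, which has positive probability, then update $0$ finds the first $k$ servers empty and $\kappa_0>k$. By ergodicity, such updates occur infinitely often in the past. The steady state is therefore unique, and $\kappa_j$ is a function of the marks, service times and interarrival times with indices at most $j$.

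We call an update {\em admitted} if it is served by server $1$. Admitted updates form a renewal process, and their sizes are i.i.d. copies of $Z$. The time between them is the effective interarrival time of \cite{SU}. Seen from an admitted update $0$, it is $G=\min\{a_j:a_j\ge S_{0,1}\}$.

\subsection{Preemption in service}
In this model, an update that finds a server busy takes the server, and the update in service is discarded. No moment of $Z$ is assumed. The representative of $j$ is never older than $j$. An update is not affected by older updates, so $\kappa_j$ is a function of the data of updates $i\ge j$ and of $Y_{j+1},Y_{j+2},\dots$.

\section{Tandem G/G/1/1 with dropping}
Let $R(s)=\max\{s,\sup_{a_j\le s}x_{j,n}\}$. By time $R(s)$, all updates generated up to time $s$ have left the line. Since deliveries are in order, we have
\begin{align}
a_j\le0\ &\Longrightarrow\ T_n>L_n(j), \label{eq:lower}\\
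L_n(j)>R(0)\ &\Longrightarrow\ T_n\le L_n(j)\le R(a_j). \label{eq:upper}
\end{align}
For (\ref{eq:upper}), note that the representative of $j$ must have been generated in $(0,a_j]$. We first bound $L_n$ and $R$, and then derive the age.

\subsection{Bounds on delivery times}
The first lemma states that, once an update has survived a fixed number of servers, its representatives are unlikely ever to move much faster than the update itself would have.

\begin{lemma}
\label{le:drop}
Consider the line with dropping, seen from update $0$. For every $\eps>0$ there is a $K$ such that, given any values of $\theta_0$ and $Y_0$, the event
\begin{align*}
\{\kappa_0>K,\ L_n(0)<(1-\eps)nZ_0\text{ for some }n\ge K\}
\end{align*}
has probability at most $\eps$.
\end{lemma}
\begin{pf}
For $l<0$, let $d_l=a_{-1}-a_l$, and define
\begin{align*}
Q_1&=\sum_{l<0}\one\{N_l>K,\ d_l\le2Z_lN_l\},\\
Q_2&=\sum_{l<0}\frac1{\kappa_l}\one\{K<\kappa_l<\infty,\ d_l\le2Z_l\kappa_l\}.
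\end{align*}
These sums are independent of $(\theta_0,Y_0)$. Since $d_l$ is independent of $(Z_l,N_l,\kappa_l)$, the renewal bound gives
\begin{align*}
E[Q_1]&\le CE[(1+ZN)\one\{N>K\}],\\
E[Q_2]&\le CE[(1+Z)\one\{K<\kappa<\infty\}].
\end{align*}
Both tend to zero as $K\to\infty$, by dominated convergence.

Write $L_k=L_k(0)$, and let $h_k$ be the representative that leaves server $k$. Let $I_k$ be the indicator that $h_k$ is accepted by server $k+1$, and put
\begin{align*}
\eta_k=\frac{S_{h_k,k+1}}{Z_{h_k}},\qquad w_k=\frac1{k+k^{7/8}}.
\end{align*}
Condition on the arrivals, the marks and the service times at servers $1,\dots,k$. Then $h_k$ is known, $\eta_k$ has mean one and bounded second moment, and $I_k$ depends only on the service times of older updates at server $k+1$. Hence
\begin{align*}
M_n=\sum_{k=K}^{n-1}I_k(\eta_k-1)w_k
\end{align*}
is a martingale, and $E[\sup_nM_n^2\,|\,\theta_0,Y_0]\le C/K$.

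Now suppose that $\kappa_0>K$, $N_0\le K$ and $Q_1=0$. Let $k\ge K$ and $l=h_k$. If $l<0$, then $L_k=a_l+X_{l,k}>0$ and (\ref{eq:reg}) give
\begin{align}
d_l\le X_{l,k}\le2Z_l\max\{k,N_l\}. \label{eq:dl}
\end{align}
Since $Q_1=0$, this forces $N_l\le k$, which also holds if $l=0$. As $a_l\le0$, we obtain $L_k\le X_{l,k}\le Z_l/w_k$. Therefore
\begin{align}
L_{k+1}\ge L_k+I_k\eta_kZ_l\ge L_k(1+I_k\eta_kw_k). \label{eq:rec}
\end{align}
If $I_k=0$, then $\kappa_l=k+1$, and by (\ref{eq:dl}) either $l=0$ or $l$ is counted in $Q_2$. Each update is discarded at most once and $w_k\le1/(k+1)$, so
\begin{align*}
\sum_{k\ge K}(1-I_k)w_k\le Q_2+\frac1K.
\end{align*}
We take logarithms in (\ref{eq:rec}), and use $\ln(1+x)\ge x-x^2$ and $w_k\ge k^{-1}-k^{-9/8}$. For all $n\ge K$, this gives
\begin{align*}
\ln\frac{L_n}n\ge{}&\ln\frac{L_K}K+M_n-Q_2-\frac1K\\
&-\sum_{k\ge K}\Big(\frac{\eta_k^2}{k^2}+k^{-9/8}\Big).
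\end{align*}
Here $L_K/K\ge Z_0(1-K^{-1/8})$. As $K\to\infty$, the other terms tend to zero in probability, uniformly in $n$, $\theta_0$ and $Y_0$. The probability that $N_0>K$ or $Q_1>0$ also tends to zero uniformly, and the lemma follows.
\end{pf}

\begin{lemma}
\label{le:tail}
Consider the line with dropping in steady state. For $0<\eps\le1$, $u>0$ and $x=(1+\eps)nu$,
\begin{multline*}
E[(R(0)-x)^+]+E[(T_n-2x)^+]\\
\le Cn^2E[((Z-u)^+)^2]+C_\eps,
\end{multline*}
where $C_\eps$ does not depend on $n$ or $u$.
\end{lemma}
\begin{pf}
Let $X$ be distributed as $X_{j,n}$, and let $a^*$ be the first generation time after $R(0)$. By (\ref{eq:upper}),
\begin{align*}
T_n\le R(0)+(a^*-R(0))+(R(a^*)-a^*).
\end{align*}
Given the past at time $0$ and the first arrival after it, $R(0)$ is known, and later updates form a renewal process with independent service times. Hence the middle term has mean at most $C$.

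In each of the other two terms, we bound the maximum over updates by a sum. We group the updates into unit intervals, going back from time $0$ for the first term and from time $R(0)$ for the last, where the update at $a^*$ is counted separately. Both $E[(R(0)-x)^+]$ and $E[(R(a^*)-a^*-x)^+]$ are then at most
\begin{align*}
C\sum_{i\ge0}E[(X-x-i)^+]\le C+CE[((X-x)^+)^2].
\end{align*}
If $X\le(1+\eps)nZ$, then $(X-x)^+\le2n(Z-u)^+$. Otherwise $X^2\le C_\eps(X-nZ)^4/(nZ)^2$, and the mean of this bound is at most $C_\eps E[Z^2]$ by (\ref{eq:mom}).
\end{pf}

\subsection{Average age}
The tail of an unbounded $Z$ is {\em regularly varying} with index $\beta$ if $\Pr(Z>tu)/\Pr(Z>u)\to t^{-\beta}$ as $u\to\infty$, for all $t>1$. It is {\em rapidly varying} if this limit is zero. Gamma, Weibull, lognormal and shifted exponential tails are rapidly varying. For large $n$, define $b_n$ by
\begin{align}
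nE[(Z-b_n)^+]=E[G]. \label{eq:bn}
\end{align}
Note that $b_n$ increases to $z_{\max}$.

\begin{theorem}
\label{th:drop}
Consider the line of Section~\ref{se:model} with dropping and $E[Z^2]<\infty$. Its average age $\Delta_n^d$ satisfies
\begin{align}
\lim_{n\to\infty}\Delta_n^d/n=z_{\max}. \label{eq:max}
\end{align}
Moreover, the following hold.
\begin{itemize}
\item[(i)] If $Z$ is bounded or has a rapidly varying tail, then $\Delta_n^d\sim nb_n$.
\item[(ii)] If the model is multiplicative and the tail of $Z$ is regularly varying with index $\beta>2$, then, with $\gamma=1/(\beta-1)$,
\begin{align}
\Delta_n^d\sim(1+\gamma-\gamma^2)\,\Gamma(1-\gamma)\,nb_n. \label{eq:rv}
\end{align}
\end{itemize}
\end{theorem}
\begin{pf}
Write $b=b_n$, $\pi(u)=E[(Z-u)^+]$, and
\begin{align*}
\Pi(u)=\int_u^\infty\pi(v)\,dv=\tfrac12E[((Z-u)^+)^2].
\end{align*}

{\em Uniform integrability.} In case (i), we claim that $n\Pi(b)/b\to0$. For bounded $Z$, this quantity is at most $E[G](z_{\max}-b)/b$. For a rapidly varying tail, $\pi$ and $\Pi$ are rapidly varying too. Thus, for every $t>1$,
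\begin{align*}
\Pi(b)\sim\Pi(b)-\Pi(tb)\le(t-1)b\pi(b),
\end{align*}
and the claim follows from (\ref{eq:bn}). In case (ii), Karamata's theorem \cite{Resnick} gives $\pi(u)\sim\gamma u\Pr(Z>u)$ and $n\Pi(tb)/b\to E[G]t^{2-\beta}/(\beta-2)$. In both cases, Lemma~\ref{le:tail} with $\eps=1$ and $u=tb$ shows that $T_n/(nb)$ is uniformly integrable. By (\ref{eq:age}), it remains to find its limit in distribution.

{\em Case (i).} Fix a small $\eps$, take $K$ from Lemma~\ref{le:drop}, and choose $g$ with $\Pr(D_K>g)\le\eps$. Call update $j$ a candidate if $Y_j\ge g$ and $Z_j>(1-\eps)b$. For $n\ge K$, a candidate satisfies
\begin{align}
L_n(j)\ge a_j+(1-\eps)nZ_j \label{eq:good}
\end{align}
with conditional probability at least $1-2\eps$.

The mean number of candidates in a time window of length $\eps nb$ is
\begin{align*}
q_n=\lambda\eps nb\Pr(Y\ge g)\Pr(Z>(1-\eps)b).
\end{align*}
We have $q_n\to\infty$. This is clear for bounded $Z$. Otherwise, it follows from (\ref{eq:bn}), the rapid variation of $\pi$, and
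\begin{align*}
\eps b\Pr(Z>(1-\eps)b)\ge\pi((1-\eps)b)-\pi(b).
\end{align*}
By the law of large numbers for the arrivals and the independence of the sizes, the window has at least $q_n/2$ candidates with probability tending to one. The mean number of candidates that violate (\ref{eq:good}) is at most $2\eps q_n$. By Markov's inequality, some candidate in the window satisfies (\ref{eq:good}) with probability at least $1-4\eps-o(1)$.

Such a candidate in the window $[-\eps nb,0]$ gives, by (\ref{eq:lower}),
\begin{align}
T_n\ge(1-3\eps)nb. \label{eq:Tlow}
\end{align}
Such a candidate in the window $[4\eps nb,5\eps nb]$ has $L_n(j)\ge(1+2\eps)nb$. By Lemma~\ref{le:tail} with $u=b$ and by stationarity, $R(s)\le s+(1+\eps)nb+o(nb)$ in probability, for $s=0$ and $s=5\eps nb$. Hence (\ref{eq:upper}) applies, and
\begin{align*}
T_n\le R(5\eps nb)\le(1+6\eps)nb+o(nb).
\end{align*}
Since $\eps$ is arbitrary, $T_n/(nb)\to1$ in probability. This proves (i), and also (\ref{eq:max}) for bounded $Z$. For an arbitrary unbounded $Z$, the proof of (\ref{eq:Tlow}) works with any constant in place of $b$. Thus $\Delta_n^d/n\to\infty$, which completes (\ref{eq:max}).

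{\em Case (ii).} Associate the point $(s,z)=(a_j/(nb),Z_j/b)$ with each admitted update, and call $s+z$ its height. We have
\begin{align*}
\frac{nb\Pr(Z>zb)}{E[G]}\to(\beta-1)z^{-\beta}=:\nu(z,\infty).
\end{align*}
By the Poisson limit theorem for i.i.d. extremes \cite{Resnick} and the law of large numbers for the $G$'s, these points converge in distribution to a Poisson process on $\mathbb R\times(0,\infty)$ with intensity $ds\,\nu(dz)$. We take a coupling in which the convergence is almost sure.

In the limit process, let $U$ be the largest height among points with $s\le0$. Let $(s^*,z^*)$ be the first point with $s>0$ whose height exceeds $U$. The mean number of points with $s\le0$ and height above $u$ is $u^{1-\beta}$. Given $U$, the mean number with $0<s\le U-v$ and height above $U$ is $v^{1-\beta}-U^{1-\beta}$. Hence
\begin{align*}
U=E_1^{-\gamma},\qquad U-s^*=(E_1+E_2)^{-\gamma},
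\end{align*}
where $E_1,E_2$ are independent unit exponentials. Given $U$ and $s^*$, the size $z^*$ is Pareto above $U-s^*$, with mean excess $\gamma(U-s^*)$. Therefore
\begin{align*}
E[s^*+z^*]=\Gamma(1-\gamma)+\gamma\Gamma(2-\gamma),
\end{align*}
which is the constant in (\ref{eq:rv}).

We now show that $T_n/(nb)\to s^*+z^*$ in probability. Fix $A,\delta,\eps>0$ and the window $[-Anb,Anb]$. We need three estimates.

(a) With probability tending to one, every update in the window has $|X_{j,n}-nZ_j|\le\delta nb$. Indeed, by (\ref{eq:mom}) with $p=2$, the mean number of exceptions is $O(1/b)$.

(b) The mean number of updates before the window with $x_{j,n}>0$ is
\begin{align*}
\lambda E[(X_{0,n}-Anb)^+]\le\lambda n\pi(Ab/2)+O(1/b).
\end{align*}
This is at most $CA^{1-\beta}+o(1)$, which is small for large $A$.

(c) With probability tending to one, every admitted update in the window with $Z_j>\delta b$ satisfies (\ref{eq:good}). To see this, note that the mean number of updates in the window with $Z_j>\delta b$ is bounded. Apply Lemma~\ref{le:drop} with an arbitrarily small $\eps'\le\eps$. An admitted update $0$ has $\kappa_0>K$ if $Z_0\xi_{0,1}\ge D_K$. The probability of this inequality tends to one uniformly over $Z_0>\delta b$, which proves the claim.

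We let $n\to\infty$, and then $\delta,\eps\to0$ and $A\to\infty$. By (a), rescaled delivery times agree with heights up to a vanishing error, and by (b), updates before the window can be ignored. By (c) and (\ref{eq:lower}), the update that attains $U$ gives $T_n\ge(U-o(1))nb$.

The points with $0<s<s^*$ have heights bounded away from $U$ from below, since $s^*<U$ and only finitely many of them have $z>(U-s^*)/2$. The corresponding updates would leave before $T_n$, so none of them is delivered. Finally, let $j^*$ be the update that corresponds to $(s^*,z^*)$. By (c), $L_n(j^*)$ exceeds $x_{l,n}$ for every older admitted update $l$. Its representative is admitted, so it must be $j^*$ itself. Thus $T_n=x_{j^*,n}$ with probability tending to one, which proves (ii).
\end{pf}

\begin{corollary}
\label{co:drop}
Consider the line of Theorem~\ref{th:drop}. If $Z$ is exponential, shifted exponential or gamma with rate $\mu$, then
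\begin{align*}
\Delta_n^d\sim\frac{n\ln n}{\mu}.
\end{align*}
If the model is multiplicative and $Z$ is Pareto with index $\beta>2$, then $\Delta_n^d$ is asymptotic to a constant times $n^{\beta/(\beta-1)}$.
\end{corollary}

To obtain Corollary~\ref{co:drop}, we solve (\ref{eq:bn}), which gives $b_n\sim(\ln n)/\mu$ in the first case and $b_n$ proportional to $n^\gamma$ in the second. In case (i), the arrival process does not affect the leading term. In case (ii), it enters only through the mean effective interarrival time of the first server.

\section{Tandem G/G/1/1 with preemption in service}
We begin with the counterpart of Lemma~\ref{le:drop}. The new difficulty is that the representative can change many times at one server.

\begin{lemma}
\label{le:pre}
Consider the line with preemption in service, seen from update $0$. For every $\eps\in(0,1)$ and $z_0>0$ there is a $K$ such that, given any values of $\theta_0$ and $Y_1$ with $Z_0\le z_0$, the event
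\begin{align*}
\{L_n(0)>(1+\eps)nZ_0\text{ for some }n\ge K\}
\end{align*}
has probability at most $\eps+KZ_0/Y_1$.
\end{lemma}
\begin{pf}
If $X_{0,K}\le Y_1$, then $\kappa_0>K$. By Markov's inequality, this condition fails with probability at most $KZ_0/Y_1$. We work on $\{\kappa_0>K\}$, with $K\ge256$. For $l>0$, let $d_l=a_l-a_1$, and define
\begin{align*}
Q_1&=\sum_{l>0}\one\{N_l>K,\ d_l\le2z_0N_l\},\\
Q_2&=\sum_{l>0}\frac1{\kappa_l}\one\{K<\kappa_l<\infty,\ d_l\le2z_0\kappa_l\}.
\end{align*}
These sums are independent of $(\theta_0,Y_1)$, and $d_l$ is independent of $(N_l,\kappa_l)$. As in Lemma~\ref{le:drop}, their means tend to zero as $K\to\infty$.

We list the service attempts of the representatives beyond server $K$. Attempt $i\ge0$ is made by update $l_i$ at server $k_i+1$, and it starts at time $t_i=x_{l_i,k_i}$. Thus $(l_0,k_0)=(0,K)$. If the attempt is completed, then $k_{i+1}=k_i+1$. If it is preempted, then $k_{i+1}=k_i$ and $l_{i+1}>l_i$. In both cases,
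\begin{align}
t_{i+1}\le t_i+Z_{l_i}\eta_i,\qquad\eta_i=S_{l_i,k_i+1}/Z_{l_i}. \label{eq:att}
\end{align}
Give attempt $i$ the weight $w(k_i)$, where
\begin{align*}
w(k)=\frac1{k-k^{7/8}}\le\frac4{k+1}.
\end{align*}
Let $J_i$ be the indicator that the preempted attempts before attempt $i$ have total weight at most one.

Reveal the arrivals and the marks first. Then reveal the service times server by server, in order of generation within each server. The values of $l_i$, $k_i$ and $J_i$ are known before $\eta_i$ is revealed, so
\begin{align*}
M_i=\sum_{r<i}J_r(\eta_r-1)w(k_r)
\end{align*}
is a martingale. At most one attempt is completed at each server, and the preempted attempts with $J_r=1$ have total weight at most two. Hence
\begin{align*}
\sum_rJ_rw(k_r)^2\le\sum_{k\ge K}w(k)^2+2w(K)\le C/K,
\end{align*}
and $E[\sup_iM_i^2\,|\,\theta_0,Y_1]\le C/K$.

Let $c_K=\sum_{k\ge K}(w(k)-\ln(1+1/k))$. Its terms are positive, and $c_K=O(K^{-1/8})$. For large $K$, outside an event of conditional probability at most $\eps$, we have $N_0\le K$, $Q_1=0$, and
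\begin{align}
\sup_i|M_i|+4Q_2+\tfrac4K+c_K+K^{-1/8}\le\ln(1+\eps). \label{eq:small}
\end{align}
Under these conditions, we show by induction that $t_i\le(1+\eps)Z_0k_i$ for all $i$. This holds for $i=0$, because $t_0\le(1+K^{-1/8})Z_0K$. Suppose that it holds for all $r\le i$, and consider $l=l_r$ for such an $r$.

If $l>0$, then $d_l\le t_r\le2z_0k_r$, so $Q_1=0$ forces $N_l\le k_r$. This also holds if $l=0$. Therefore $t_r\ge X_{l,k_r}\ge Z_l/w(k_r)$, and (\ref{eq:att}) gives
\begin{align}
\ln t_{r+1}\le\ln t_r+\eta_rw(k_r). \label{eq:logs}
\end{align}
If attempt $r$ is preempted, then $\kappa_l=k_r+1$, and either $l=0$ or $l$ is counted in $Q_2$. The preempted attempts up to $i$ thus have total weight at most $4Q_2+4/K\le1$. In particular, $J_r=1$ for $r\le i$. The completed attempts up to $i$ have total weight at most $\ln(k_{i+1}/K)+c_K$. Summing (\ref{eq:logs}), we get
\begin{align*}
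\ln\frac{t_{i+1}}{k_{i+1}}\le\ln\frac{t_0}K+M_{i+1}+4Q_2+\frac4K+c_K.
\end{align*}
By (\ref{eq:small}), this is at most $\ln((1+\eps)Z_0)$, which closes the induction.

Only finitely many updates are generated in a bounded interval, so $k_i\to\infty$. For each $n\ge K$, $L_n(0)$ is the first $t_i$ with $k_i=n$, and the lemma follows.
\end{pf}

\begin{theorem}
\label{th:pre}
Consider the line of Section~\ref{se:model} with preemption in service and any size distribution. Its average age satisfies
\begin{align}
\Delta_n^p\sim n\int_0^\infty e^{-\lambda nE[(u-Z)^+]}\,du, \label{eq:pre}
\end{align}
and in particular $\Delta_n^p/n\to z_{\min}$. Moreover, every system in which update $j$ cannot be delivered before $a_j+X_{j,n}$ has average age at least $(1-o(1))\Delta_n^p$.
\end{theorem}
\begin{pf}
Seen from update $0$, let $T$ be the first delivery time of an update $j\ge0$, and let $T^*=\min_{j\ge0}x_{j,n}$. Then
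\begin{align}
T^*\le T\le L_n(j)\quad\text{for all }j\ge0. \label{eq:sand}
\end{align}
Since older updates have no effect, (\ref{eq:age}) becomes
\begin{align*}
\Delta_n^p=\frac{E[Y^2]}{2E[Y]}+E[T].
\end{align*}
The same expression with $T^*$ is the age of the infinite-server system that delivers every update $j$ at time $x_{j,n}$ \cite{TM}. On every sample path, that system is at least as fresh as any system in the last assertion.

Let $\Psi(u)=\lambda nE[(u-Z)^+]$ and $H=\int_0^\infty e^{-\Psi(u)}du$. By dominated convergence, $H\to z_{\min}$. Define $v=v_n$ by $\Psi(v)=1$, so that $v\to z_{\min}$ as well. Convexity gives $\Psi(tv)\ge t$ for $t\ge1$, and hence $v/e\le H\le2v$. Let $F$ be the cdf of $Z$. We have $nv\to\infty$, which is clear if $z_{\min}>0$ and follows from $1\le\lambda nvF(v)$ if $z_{\min}=0$. It is therefore enough to prove that $E[T]$ and $E[T^*]$ are both $nH+o(nv)$.

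Fix $\eps\in(0,1)$ and $t\ge1$. By (\ref{eq:mom}) with $p=4$ and a union bound, with probability tending to one,
\begin{align}
X_{j,n}\ge(1-\eps)nZ_j\quad\text{for }0\le j\le\lambda tnv. \label{eq:nofast}
\end{align}
By the law of large numbers, $a_j=j/\lambda+o(nv)$ in probability, uniformly over the same range of $j$. Put
\begin{align*}
V=\min_{j\ge0}\Big(\frac j{\lambda n}+Z_j\Big).
\end{align*}
Updates beyond this range are generated after $tnv-o(nv)$. Hence, in probability,
\begin{align}
T^*\ge(1-\eps)n\min\{V,tv\}-o(nv). \label{eq:Tstar}
\end{align}
For the upper bound, take $K$ from Lemma~\ref{le:pre} with $z_0=2z_{\min}+1$. We say that update $j$ fails if $L_n(j)>a_j+(1+\eps)nZ_j$.

{\em The case $z_{\min}>0$.} Call $j\in[0,\sqrt n]$ a candidate if $Z_j\le(1+\eps)z_{\min}$ and $Y_{j+1}\ge Kz_0/\eps$. These are independent events with a fixed positive probability. For $n\ge K$, a candidate fails with conditional probability at most $2\eps$. By the law of large numbers and Markov's inequality, some candidate does not fail, with probability at least $1-4\eps-o(1)$. Then (\ref{eq:sand}) gives $T\le(1+\eps)^2nz_{\min}+o(n)$. Together with (\ref{eq:Tstar}) and $V\ge z_{\min}$, this shows that $T/n$ and $T^*/n$ tend to $z_{\min}$ in probability.

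{\em The case $z_{\min}=0$.} We have $\Pr(V>u)=\prod_{j\ge0}(1-p_j)$, where $p_j=F(u-j/(\lambda n))\le F(u)$. Comparing the sum with an integral gives
\begin{align}
\Psi(u)\le\sum_{j\ge0}p_j\le\Psi(u)+F(u). \label{eq:sum}
\end{align}
Since $F(tv)\to0$, it follows that
\begin{align}
\sup_{0\le u\le tv}\big|\Pr(V>u)-e^{-\Psi(u)}\big|\to0. \label{eq:pois}
\end{align}
Let $u_t\le tv$ solve $\Psi(u_t)=t$, and now call $j\ge0$ a candidate if $j/(\lambda n)+Z_j\le u_t$. By (\ref{eq:sum}), the mean number of candidates is at most $t+1$, and the minimizer in $V$ is a candidate with probability at least $1-e^{-t}$. By Lemma~\ref{le:pre}, a candidate fails with conditional probability at most
\begin{align*}
\eps+E[\min\{1,Ktv/Y\}]=\eps+o(1).
\end{align*}
Thus $T\le(1+\eps)nV+o(nv)$ with probability at least $1-e^{-t}-(t+1)\eps-o(1)$. We let $\eps\to0$ and then $t\to\infty$, and use (\ref{eq:Tstar}). This shows that $(T-nV)/(nv)$ and $(T^*-nV)/(nv)$ tend to zero in probability. The distribution of $V$ is given by (\ref{eq:pois}).

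{\em Convergence of the means.} In both cases, the above gives $\Pr(T\le2nv)\ge1/2$ for large $n$. This event depends only on the updates generated in $[0,2nv]$. If it does not occur, we start again from the first update after $2nv$. That update and its successors evolve as an independent copy of the system. Hence $T$ is at most $2nv$ times a geometric number of trials with mean at most two, plus the sum of the overshoots in these trials. By Wald's equation, this sum has mean at most $2E[Y^2]/E[Y]$.

It follows that $T/(nv)$ is uniformly integrable, and so is $T^*/(nv)$. Since also $\int_{tv}^\infty e^{-\Psi(u)}du\le ve^{-t}$, the limits above give $E[T]=nH+o(nv)$ and $E[T^*]=nH+o(nv)$.
\end{pf}

The last assertion of Theorem~\ref{th:pre} allows arbitrary buffers, extra servers, size-based admission and knowledge of the future. It does not cover retransmissions that draw new service times. Plain preemption attains this bound without observing any size. When $z_{\min}=0$, the proof does not use the unbounded support of $Y$, so the theorem then holds for periodic arrivals as well.

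\begin{corollary}
\label{co:pre}
Consider the line of Theorem~\ref{th:pre}, and suppose that $\Pr(Z\le z)\sim cz^\alpha$ as $z\downarrow0$, with $c,\alpha>0$. Then
\begin{align*}
\Delta_n^p\sim\Gamma\Big(\frac{\alpha+2}{\alpha+1}\Big)\Big(\frac{\alpha+1}{\lambda c}\Big)^{\frac1{\alpha+1}}n^{\frac\alpha{\alpha+1}}.
\end{align*}
\end{corollary}

To see this, we substitute $u=tv$ in (\ref{eq:pre}) and use $E[(u-Z)^+]\sim cu^{\alpha+1}/(\alpha+1)$. Dominated convergence applies because $\Psi(tv)\ge t$ for $t\ge1$. Dividing the limits in the two theorems gives a comparison of the disciplines.

\begin{corollary}
\label{co:ratio}
Consider the line of Section~\ref{se:model} with $E[Z^2]<\infty$. Then
\begin{align*}
\lim_{n\to\infty}\frac{\Delta_n^d}{\Delta_n^p}=\frac{z_{\max}}{z_{\min}}\in[1,\infty].
\end{align*}
The limit equals one if and only if the service times of an update at different servers are uncorrelated.
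\end{corollary}

As an example, let the service time at each server be exponential with rate $\mu$. If it is drawn independently at every hop, then $Z=1/\mu$, and both ages are asymptotic to $n/\mu$. This agrees with the formula of \cite{Yates} for preemption. If each update keeps its service time, then
\begin{align*}
\Delta_n^d\sim\frac{n\ln n}\mu,\qquad\Delta_n^p\sim\sqrt{\frac{\pi n}{2\lambda\mu}}.
\end{align*}
The correlation need not be strong. The orders $n\ln n$ and $\sqrt n$ persist if any positive fraction of the updates have exponential sizes and the others have a fixed size. For shifted exponential sizes with shift $c>0$ and rate $\mu$, the ages are asymptotic to $(n\ln n)/\mu$ and $cn$. The advantage of dropping that was observed for this distribution at one hop in \cite{SU} thus turns into an unbounded disadvantage.

\section{Conclusions}
We determined the growth of the average age along a line of G/G/1/1 systems when each update carries its own mean service time. Under our moment and support conditions, dropping is governed by the largest sizes, while preemption is governed by the smallest sizes and is asymptotically optimal for the given service times. The independence assumption therefore misses the leading term of the age whenever sizes vary, and it can miss its order of growth. Our results are asymptotic in the number of hops and give no rate of convergence. Dropping with bounded interarrival times, and disciplines that preempt only with some probability, remain to be analyzed.

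\end{document}
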